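\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Sph}{\mathcal{S}}
\newcommand{\SO}{\mathcal{SO}(3)}

\begin{document}
\title{A Sharp Topological Speed Limit for Almost Global Stabilization,\\ with Application to Quadrotor Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Almost global stability says that the initial conditions which never converge have measure zero. It does not say how many are still far from the target at a given time. We determine the best possible decay of this fraction for the stabilization of a point on any closed connected manifold. Let $k$ be the degree of its first nontrivial homotopy group. If nearby trajectories separate at exponential rate at most $L$, as they do when the closed loop has Lipschitz constant $L$, then the fraction is at least $ce^{-kLt}$, whatever the plant and the controller. Two companion bounds need no limit on the gain. One is a sensitivity integral for Lipschitz closed loops. The other limits the repeatability of every controller, including hybrid ones. For fully actuated plants, one controller attains all three bounds up to constants. It is a smooth static feedback, except possibly on simply connected four-manifolds. On $\Sph^2$ and $\SO$ we find the exact optimum at every time. For a quadrotor with angular velocity inputs, bounded nonnegative thrust and a reference strictly inside the thrust limits, the optimal exponent is $2L$ for position tracking and $L$ for pose tracking, and one smooth feedback attains both.
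\end{abstract}

\section{Introduction}
A continuous feedback cannot globally stabilize an attitude \cite{bhat}. The usual remedy is to give up a set of initial conditions of measure zero, and there are general tools for doing so, such as Morse functions \cite{koditschek}, density functions \cite{rantzer} and Lyapunov measures \cite{vaidya}. The discarded set still affects performance, because trajectories that start near it converge slowly and are sensitive to perturbations. This has motivated the computation of the set for specific attitude controllers \cite{lee}, as well as the development of hybrid alternatives \cite{mayhew}.

Most of the literature on topological obstructions asks whether a stabilizer of a given kind exists, see \cite{jongeneel,kvalheim23,belabbas,markdahl}. Finer results bound the topological complexity of the discontinuities of a feedback or a motion planner \cite{baryshnikov,farber}, or derive local gain requirements from Brockett's condition \cite{christopherson}. We are not aware of a result that tells how large the slowly converging set must be for the best possible controller.

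The question is raised in concrete form by the quadrotor controller of Leomanni, Dionigi, Ferrante, Valigi and Costante \cite{leomanni}. Like \cite{brescianini,kooijman}, they regulate the thrust direction on $\Sph^2$ separately from the heading, and they credit this choice with better performance. They also give an explicit decay rate for a Lyapunov function that blows up at the inverted attitude. Under the proportional part of their law, with constant gain $k_1$, the direction error $\eta$ satisfies $\tan(\eta(t)/2)=e^{-k_1t}\tan(\eta(0)/2)$. The fraction of initial directions that have not yet converged thus decays like $e^{-2k_1t}$. Can another controller with the same gain do better? Is the advantage of $\Sph^2$ over $\SO$ intrinsic, or is it a matter of tuning?

In this paper, we show that the factor $2$ is a topological invariant, and we identify it on every closed connected manifold. It is the least $k$ for which the homotopy group $\pi_k$ is nontrivial. Theorem~\ref{th:lower} gives three lower bounds governed by $k$, valid for any plant. Theorem~\ref{th:upper} shows that one controller attains all of them when the plant is fully actuated. A consequence is that almost global stabilization with bounded mean-square sensitivity is possible exactly on simply connected manifolds, hence on $\Sph^2$ and not on $\SO$. Theorem~\ref{th:exact} gives the exact optimum on these two spaces. Theorem~\ref{th:quad} gives the optimal exponents for the underactuated model of \cite{leomanni} under thrust limits.

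Several ingredients are classical. The lower bounds use averaging in the style of Federer and Fleming \cite{federer}. White \cite{white} proved that the identity map is homotopic to maps of arbitrarily small $q$-energy exactly when $q<k$, and our sensitivity integral localizes his lower bound to the unconverged set. The relation between escape rates, unstable exponents and dimensions of a given repeller is well known \cite{kantz}. The use of Morse functions and of volume growth in feedback design comes from \cite{koditschek} and \cite{rantzer}. The contribution here is the optimum over all controllers, together with feedback laws that reach it with no loss in the exponent.

Section~\ref{sec:problem} defines the performance measures, and Section~\ref{sec:main} proves the general bounds and their sharpness. Section~\ref{sec:app} treats attitude and quadrotor control, and Section~\ref{sec:conclusion} concludes.

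\emph{Notation}: A closed manifold is smooth, compact and without boundary. The norm of a linear map is the operator norm, and $\nabla$ is the Levi-Civita connection. Distances on $\Sph^2$ and $\SO$ are angles. We write $\zeta=[0\;0\;1]^\top$, $[v]_\times w=v\times w$ and $t_+=\max\{t,0\}$. The letters $c,C,\alpha$ denote positive constants that may change from line to line. They never depend on time, on the scale $\sigma$ introduced below, or on the random initial condition.

\section{Problem Formulation}\label{sec:problem}
Let $M$ and $Y$ be closed connected Riemannian manifolds of positive dimension, and let $n=\dim M$. The initial configuration $x\in M$ is drawn from the normalized volume $\mu$. All other initial states of the plant and the controller are given functions of $x$. The regulated output lies in $Y$ and starts at $h(x)$, where $h:M\to Y$ is smooth. It must be brought to a point $y^*$. The main case is $M=Y$ and $h=\mathrm{id}$. We denote by $B_r$ the closed ball of radius $r$ about $y^*$, and by $r_Y$ the injectivity radius at $y^*$.

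A \emph{response} is a family of measurable maps $\Phi_t:M\to Y$, $t\geq0$, such that $\Phi_0=h$ and $t\mapsto\Phi_t(x)$ is continuous for every $x$. The point $\Phi_t(x)$ is the output at time $t$. No continuity in $x$ is required, so the controller may be dynamic, time-varying, discontinuous or hybrid. We consider three measures of performance.
\begin{itemize}
\item The \emph{unconverged fraction} is $m_r(t)=\mu(U_r(t))$, where $U_r(t)=\{x:\Phi_t(x)\notin B_r\}$. For upper bounds we use the larger quantity $\bar m_r(t)=\mu\big(\bigcup_{\tau\geq t}U_r(\tau)\big)$.
\item The \emph{separation probability} measures lack of repeatability. Draw $x$ from $\mu$, and then $x'$ uniformly from the ball of radius $\sigma$ about $x$. Then $S_\epsilon(\sigma,t)$ is the probability that $\dist(\Phi_\tau(x),\Phi_\tau(x'))>\epsilon$ for some $\tau\leq t$.
\item When $\Phi_t$ is Lipschitz, the \emph{sensitivity moments} are $N_q(t)=\int_M\|D\Phi_t\|^q\,d\mu$.
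\end{itemize}
A response has \emph{expansion rate} $L>0$, with constant $K\geq1$, if
\begin{equation}\label{eq:rate}
\dist(\Phi_t(x),\Phi_t(x'))\leq Ke^{Lt}\dist(x,x')\qquad\text{for all }t,x,x'.
\end{equation}
By Gr\"onwall's inequality, this holds whenever the closed-loop vector field, controller states included, has covariant derivative bounded by $L$, and the initialization and output maps are Lipschitz. Thus \eqref{eq:rate} is a coordinate-free form of a bound on the gain.

\begin{problem}\label{pb}
Find the fastest possible decay of $m_r$ at a given expansion rate, and the smallest separation probability and sensitivity moments that are compatible with convergence.
\end{problem}

The answer depends on the integer
\begin{equation}
k=\min\{j\geq1:\ \pi_j(Y)\neq0\},
\end{equation}
which is at most $\dim Y$ by the Hurewicz theorem. It equals $1$ for $\SO$ and for tori, $2$ for products of copies of $\Sph^2$ and for complex projective spaces, $3$ for special unitary groups, and $j$ for $\Sph^j$. We call a map \emph{essential} if it is not homotopic to a constant.

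\begin{assumption}\label{as:top}
There are a closed $k$-dimensional manifold $Z$ and a smooth map $\gamma:Z\to M$ such that $h\circ\gamma$ is essential.
\end{assumption}

\begin{remark}\label{rem:as}
Assumption~\ref{as:top} holds with $Z=\Sph^k$ whenever $h$ is a diffeomorphism. It also holds for the thrust direction of a uniformly random attitude, that is, for $M=\SO$, $Y=\Sph^2$ and $h(R)=R^\top\zeta$. Indeed, let $Z$ be the projective plane of half-turns $2ee^\top-I$, $\|e\|=1$. On $Z$, the value $\zeta$ is taken only at the half-turn about $\zeta$, which is a regular point. Hence $h|_Z$ has degree one modulo two.
\end{remark}

\section{Main Result}\label{sec:main}
We first prove lower bounds for all responses. We then design a controller that matches them.

\subsection{Lower Bounds}
\begin{theorem}\label{th:lower}
Let Assumption~\ref{as:top} hold and let $0<r<r_Y$. There are $c,\epsilon>0$, depending only on $M,Y,h,y^*,r$, such that the following statements hold for every response and every $t\geq0$.
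\begin{enumerate}
\item[(i)] For $0<\sigma\leq\epsilon$,
\begin{equation}\label{eq:master}
m_r(t)+S_\epsilon(\sigma,t)\geq c\,\sigma^k .
\end{equation}
\item[(ii)] If the response satisfies \eqref{eq:rate}, then
\begin{equation}\label{eq:speed}
m_r(t)\geq c\,K^{-k}e^{-kLt}.
\end{equation}
\item[(iii)] If the response is jointly continuous and $\Phi_t$ is Lipschitz, then
\begin{equation}\label{eq:integral}
\int_{U_r(t)}\|D\Phi_t\|^k\,d\mu\geq c,
\qquad\text{and hence}\qquad
N_q(t)\,m_r(t)^{q/k-1}\geq c^{q/k}\quad\text{for }q\geq k .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Embed $M$ and $Y$ in Euclidean spaces. The Riemannian and Euclidean distances are equivalent. Let $\varpi_M$ and $\varpi_Y$ be the nearest-point projections from thin closed tubular neighborhoods. Draw $\theta$ uniformly from a small fixed Euclidean ball about the origin, and set $\Gamma_\theta(x)=\varpi_M(x+\theta)$. The maps $\Gamma_\theta:M\to M$ are smooth, uniformly Lipschitz and homotopic to the identity. Since $\varpi_M^{-1}(A)$ has Lebesgue measure at most $C\mu(A)$,
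\begin{equation}\label{eq:density}
\Pr[\Gamma_\theta(x)\in A]\leq C\mu(A)\qquad\text{for every $x\in M$ and every measurable $A\subset M$}.
\end{equation}
Let $\Gamma'_{\theta'}$ be the analogous family on $Y$. Fix a metric on $Z$, put $\gamma_\theta=\Gamma_\theta\circ\gamma$, and let $\ell\geq1$ be a common Lipschitz constant of these maps. Every $h\circ\gamma_\theta$ is essential.

(i) Let $\rho=\sigma/(12\ell)$ and let $\{z_i\}$ be a maximal $\rho$-separated subset of $Z$. Take a partition of unity $\{\lambda_i\}$ subordinate to the open balls of radius $2\rho$ about the $z_i$. Call $i\neq j$ adjacent if $\dist(z_i,z_j)<4\rho$. There are at most $C\sigma^{-k}$ indices and at most $C\sigma^{-k}$ adjacent pairs.

Given $\theta$, draw points $x_i$ independently and uniformly from the balls of radius $\sigma/3$ about $\gamma_\theta(z_i)$. Adjacent points are at most $\sigma$ apart. We claim that, if $\epsilon$ is small enough, then in every outcome one of the following occurs:
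\begin{itemize}
\item some $x_i$ lies in $U_r(t)$;
\item some adjacent pair satisfies $\dist(\Phi_\tau(x_i),\Phi_\tau(x_j))>\epsilon$ at a time $\tau\leq t$.
\end{itemize}
Suppose that neither occurs. For each $z$, the indices with $\lambda_i(z)>0$ are mutually adjacent. Therefore
\[
H_\tau(z)=\varpi_Y\Big(\sum_i\lambda_i(z)\,\Phi_\tau(x_i)\Big),\qquad 0\leq\tau\leq t,
\]
is well defined, is jointly continuous, and lies within $C\epsilon$ of $\Phi_\tau(x_i)$ whenever $\lambda_i(z)>0$. For such $i$ we also have $\dist(x_i,\gamma_\theta(z))\leq\sigma\leq\epsilon$. So $H_0$ is uniformly within $C\epsilon$ of $h\circ\gamma_\theta$, and is homotopic to it for small $\epsilon$. On the other hand, $H_t$ takes values in $B_{r+C\epsilon}$, which is contractible for small $\epsilon$. This contradicts the fact that $h\circ\gamma_\theta$ is essential, and proves the claim.

Balls of radius $\sigma/3$ or $\sigma$ have volume comparable to $\sigma^n$. By \eqref{eq:density}, the center $\gamma_\theta(z_i)$ falls within $\sigma/3$ of a given point with probability at most $C\sigma^n$. Hence $x_i$ has density at most $C$, and an adjacent pair $(x_i,x_j)$ has density at most $C\sigma^{-n}$ with respect to $\mu\otimes\mu$. The pair in the definition of $S_\epsilon$ has density at least $c\sigma^{-n}$ on $\{\dist(x,x')\leq\sigma\}$. The claim and a union bound now give
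\[
1\leq C\sigma^{-k}\big(m_r(t)+S_\epsilon(\sigma,t)\big).
\]

(ii) Take $\sigma=\epsilon e^{-Lt}/K$ in \eqref{eq:master}. By \eqref{eq:rate}, $S_\epsilon(\sigma,t)=0$.

(iii) We first show that the image of any essential map $G:Z\to Y$ has $k$-dimensional Hausdorff measure at least $c$. Take a smooth triangulation of $Y$, and let $\Sigma$ be the union of the simplices of its barycentric subdivision that miss the $(k-1)$-skeleton. Then $\Sigma$ has codimension $k$, so its $\rho$-neighborhood has volume at most $C\rho^k$ for every $\rho>0$. Moreover, $Y\setminus\Sigma$ deformation retracts onto the $(k-1)$-skeleton, which can be contracted in $Y$ because $\pi_j(Y)=0$ for $j<k$. Every essential map therefore meets $\Sigma$. In particular, $\Gamma'_{\theta'}\circ G$ meets $\Sigma$ for every $\theta'$. If balls with centers $y_i$ and radii $\rho_i$ cover $G(Z)$, then \eqref{eq:density} on $Y$ gives
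\[
1\leq\sum_i\Pr\big[\dist(\Gamma'_{\theta'}(y_i),\Sigma)\leq C\rho_i\big]\leq C\sum_i\rho_i^k ,
\]
which is the required bound.

Since $r<r_Y$, there is a smooth map $\chi:Y\to Y$ that is homotopic to the identity and constant on $B_r$. The Lipschitz map $G_\theta=\chi\circ\Phi_t\circ\gamma_\theta$ is essential, so the area formula gives $\int_Z\|DG_\theta\|^k\geq c$. By Rademacher's theorem and \eqref{eq:density}, $\Phi_t$ is differentiable at $\gamma_\theta(z)$ for almost every $(\theta,z)$. At such points,
\[
\|DG_\theta(z)\|\leq C\,\big(\mathbf 1_{U_r(t)}\|D\Phi_t\|\big)(\gamma_\theta(z)).
\]
Averaging over $\theta$ and using \eqref{eq:density} proves the first inequality in \eqref{eq:integral}. The second follows from H\"older's inequality.
\end{proof}

\begin{remark}
Inequality \eqref{eq:integral} is a waterbed effect: a fixed amount of sensitivity must be carried by the unconverged set, however small that set becomes. A hybrid controller can make the set empty, but then \eqref{eq:master} forces runs from nearby initial conditions to separate. The constants do not depend on the response. The bounds therefore also hold for each realization of a disturbance or a dither signal that is independent of $x$.
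\end{remark}

\subsection{Control Design}
Let now $M=Y$ and $h=\mathrm{id}$, and consider the fully actuated plant
\begin{equation}\label{eq:plant}
\dot y=v,\qquad v\in T_yY,\qquad y(0)=x .
\end{equation}
A Morse function is \emph{self-indexing} if its value at each critical point equals the index of that point. We use a descent flow in which every unstable direction of every equilibrium expands at the largest allowed rate. Its construction is given in Appendix~\ref{app}.

\begin{lemma}\label{lem:field}
Let $F$ be a self-indexing Morse function on $Y$ whose only local minimum is $y^*$. There is a smooth vector field $X$ with $\|\nabla X\|\leq1$ and the following properties.
\begin{enumerate}
\item[(a)] $X$ vanishes at the critical points of $F$, and $dF(X)<0$ elsewhere.
\item[(b)] Near $y^*$, $X$ points along the geodesics to $y^*$, and $\nabla X(y^*)$ is a negative multiple of the identity.
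\item[(c)] The flow $\phi_t$ of $X$ satisfies $\mu\{x:F(\phi_t(x))>j-\tfrac12\}\leq Ce^{-jt}$ for $j=1,\dots,n$ and $t\geq0$.
\end{enumerate}
\end{lemma}

Together with Theorem~\ref{th:lower}, the next result solves Problem~\ref{pb} for \eqref{eq:plant}, up to constant factors.

\begin{theorem}\label{th:upper}
For every $L>0$ there is a controller for \eqref{eq:plant} whose response has expansion rate $L$ and satisfies
\begin{equation}\label{eq:upper}
\bar m_r(t)\leq Ce^{-kLt},\qquad S_\epsilon(\sigma,t)\leq C\sigma^k,\qquad N_q(t)\leq Ce^{(q-k)Lt}
\end{equation}
for all $r,\epsilon>0$ and $q\geq k$, with $C$ independent of $t$ and $\sigma$. For $0<q<k$, $N_q(t)$ tends to zero exponentially.

Unless $Y$ is a simply connected four-manifold, the controller is a smooth static feedback $v=LX(y)$ with $\|\nabla X\|\leq1$, and $y^*$ is locally exponentially stable with a region of attraction of full measure. In the remaining case, the controller follows a smooth path planned from the initial condition.
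\end{theorem}

\begin{proof}
Suppose first that $Y$ is not a simply connected four-manifold. Then $Y$ has a self-indexing Morse function $F$ with one local minimum and no critical points of index $1,\dots,k-1$. For $2k\leq n$, this is Smale's theorem on closed $(k-1)$-connected $n$-manifolds with $(n,k)\neq(4,2)$ \cite{smale}. For $2k>n$, Poincar\'e duality shows that $Y$ is a homotopy sphere. It then has a Morse function with two critical points, by \cite[\S9]{milnor} for $n\geq5$, by Perelman's theorem \cite{morgan} for $n=3$, and by the classification of manifolds for $n\leq2$. After composing $F$ with a diffeomorphism, we may assume that its minimum is $y^*$.

Take $X$ from Lemma~\ref{lem:field} and set $v=LX(y)$. Then $\Phi_t=\phi_{Lt}$ and $\|D\Phi_t\|\leq e^{Lt}$. Let $T(x)\in[0,\infty]$ be the first time at which $\phi_{Lt}(x)$ belongs to the compact, forward invariant set $W=\{F\leq k-\frac12\}$. By Lemma~\ref{lem:field}(c),
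\begin{equation}\label{eq:tail}
\mu\{T>t\}\leq Ce^{-kLt}.
\end{equation}
The only critical point in $W$ is $y^*$. By (a) and (b), trajectories from $W$ reach in uniformly bounded time a ball about $y^*$ on which the flow is an exponential contraction. Hence
\begin{equation}\label{eq:two}
\dist(\Phi_t(x),y^*)\leq Ce^{-\alpha(t-T)_+},\qquad
\|D\Phi_t(x)\|\leq Ce^{L\min\{t,T\}-\alpha(t-T)_+}.
\end{equation}

In the remaining case, take any self-indexing Morse function whose only local minimum is $y^*$, and define $X$, $W$ and $T$ in the same way. The set $\{F\leq k-\frac14\}$ has the homotopy type of a complex of dimension at most $k-1$, so it can be contracted in $Y$. By homotopy extension and smooth approximation, there is a smooth family $H_t:Y\to Y$ with $H_0=\mathrm{id}$, $H_t=H_1$ for $t\geq1$, and $H_1(W)=\{y^*\}$. Let the plant follow the path $\Phi_t(x)=H_t(\phi_{Lt}(x))$. Then \eqref{eq:tail} and \eqref{eq:two} hold again.

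In both cases, \eqref{eq:two} gives \eqref{eq:rate}, and \eqref{eq:tail}--\eqref{eq:two} give the bound on $\bar m_r$. Splitting $Y$ according to the integer part of $\min\{t,T\}$ yields
\[
N_q(t)\leq C\sum_{0\leq i\leq t}e^{(q-k)Li}\,e^{-q\alpha(t-i)},
\]
which proves both statements on $N_q$. For the bound on $S_\epsilon$, we may assume $\sigma<\epsilon/K$. Two runs that start $\sigma$-close stay $\epsilon$-close until $t_\sigma=L^{-1}\log(\epsilon/(K\sigma))$. Later, they can be more than $\epsilon$ apart only if one of them is outside $B_{\epsilon/2}$. Each of the two initial points has a bounded density, so $S_\epsilon(\sigma,t)\leq C\bar m_{\epsilon/2}(t_\sigma)\leq C\sigma^k$.
\end{proof}

The first consequence involves no bound on the gain.

\begin{corollary}\label{cor:ms}
Let $0<r<r_Y$. The plant \eqref{eq:plant} has a jointly continuous response with every $\Phi_t$ Lipschitz, $m_r(t)\to0$ and $\sup_tN_2(t)<\infty$ if and only if $Y$ is simply connected.
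\end{corollary}
\begin{proof}
If $k=1$, then \eqref{eq:integral} gives $N_2(t)\,m_r(t)\geq c^2$. If $k\geq2$, apply Theorem~\ref{th:upper} with $q=2$.
\end{proof}

The second shows that sharpness does not rely on velocity inputs. It uses the standard embedding of a first-order field in a second-order system, see \cite{kvalheim26} and the references therein.

\begin{corollary}\label{cor:mech}
Suppose that $Y$ is not a simply connected four-manifold, and consider the mechanical system $\nabla_t\dot y=u$, started at rest at $x$. For large $\beta$, the static feedback $u=L\nabla_{\dot y}X-\beta(\dot y-LX(y))$ has expansion rate $L$ and satisfies \eqref{eq:upper}.
\end{corollary}
\begin{proof}
The vector $w=e^{\beta t}(\dot y-LX(y))$ satisfies $\dot y=LX(y)+e^{-\beta t}w$, $\nabla_tw=0$ and $w(0)=-LX(x)$. This system evolves in a compact subset of $TY$, with $C^1$ bounds independent of $\beta\geq0$. Put $\Psi_t=\phi_{-Lt}\circ\Phi_t$. Then $\Psi_0=\mathrm{id}$ and $\partial_t\Psi_t=e^{-\beta t}D\phi_{-Lt}\,w$. The derivative of $(y,w)$ with respect to $x$ and the $C^2$ norm of $\phi_{-Lt}$ grow at most exponentially. Hence, in a Euclidean embedding, $\|\partial_t\Psi_t\|_{C^1}\leq Ce^{(C-\beta)t}$ with $C$ independent of $\beta$.

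For large $\beta$, all the $\Psi_t$ are therefore diffeomorphisms that are uniformly $C^1$-close to the identity. The bound \eqref{eq:rate} and the bounds on $m_r$ and $N_q$ pass from $\phi_{Lt}$ to $\Phi_t=\phi_{Lt}\circ\Psi_t$. Since $\|\dot y\|$ is bounded, $\bar m_r(t)\leq\sum_{i\geq0}m_{r/2}(t+i\tau)$ for a small fixed $\tau>0$, which gives the bound on $\bar m_r$. The bound on $S_\epsilon$ follows as before.
\end{proof}

\begin{remark}
The exception in dimension four has a topological cause. Let $Y$ be a homotopy four-sphere, so that $k=4$. Suppose that a smooth static feedback with expansion rate $L$ achieves merely $m_r(t)=o(e^{-3Lt})$, with $2r<r_Y$. The set $A_t=\Phi_t^{-1}(Y\setminus\operatorname{int}B_{2r})$ is connected. Its open neighborhood of radius $\rho=re^{-Lt}/K$ lies in $U_r(t)$ and has volume at least $c\rho^3\operatorname{diam}A_t$. So $A_t$ eventually fits in a chart, and $Y$ minus a ball embeds smoothly in $\mathbb R^4$. For arbitrary $Y$, this is a consequence of the smooth four-dimensional Poincar\'e conjecture of which we know no proof.
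\end{remark}

\section{Applications}\label{sec:app}
We now return to the two spaces of attitude control, and then to the model of \cite{leomanni}.

\subsection{Exact Optimum on $\Sph^2$ and $\SO$}
\begin{theorem}\label{th:exact}
Let $M=Y$ be $\Sph^2$ or $\SO$, with $h=\mathrm{id}$. Let $0<r<\pi$ and $\rho=(\pi-r)e^{-Lt}$. Every response that satisfies \eqref{eq:rate} with $K=1$ obeys
\begin{equation}\label{eq:exact}
m_r(t)\geq\sin^2\frac\rho2\quad\text{on }\Sph^2,\qquad
m_r(t)\geq\frac{\rho+\sin\rho}{\pi}\quad\text{on }\SO .
\end{equation}
On each space, a smooth almost globally stabilizing static feedback for \eqref{eq:plant} satisfies \eqref{eq:rate} with $K=1$ and gives equality for all $t$.
\end{theorem}
\begin{proof}
The response is a homotopy from the identity. On $\Sph^2$, $\Phi_t$ is therefore onto. The open cap of radius $\rho$ about a preimage of $-y^*$ lies in $U_r(t)$ and has measure $\sin^2(\rho/2)$.

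The group $\SO$ is the three-sphere of radius $2$ with antipodal points identified. The homotopy lifts to this sphere starting from the identity, and the lift $\tilde\Phi_t$ is odd and $e^{Lt}$-Lipschitz. Place the poles over $y^*$, and let $\psi$ be the signed distance of $\tilde\Phi_t$ from the equator. Then $\psi$ is odd and $e^{Lt}$-Lipschitz, and $U_r(t)$ lifts to $\{|\psi|<e^{Lt}\rho\}$. By L\'evy's isoperimetric inequality \cite{ledoux}, a $\Lambda$-Lipschitz function with median zero on a round sphere has absolute value less than $\Lambda\rho$ on a set at least as large as the equatorial band of half-width $\rho$. This band has measure $\int_{\pi-\rho}^{\pi}(1-\cos\eta)\,d\eta/\pi=(\rho+\sin\rho)/\pi$.

For equality, let $\eta=\dist(y,y^*)$ and move toward $y^*$ along geodesics with $\dot\eta=-a(\eta)$. Here $a$ is smooth and concave, is proportional to $\eta$ near $0$, and equals $L(\pi-\eta)$ on $[r,\pi]$. This is a smooth gradient field. The eigenvalues of its covariant derivative are $-a'$, together with $-a\cot\eta$ on $\Sph^2$ or $-\frac a2\cot\frac\eta2$ on $\SO$. All of them are at most $L$, because $a'\geq-L$, $0\leq a\leq L(\pi-\eta)$ and $s\cot s\leq1$ on $(0,\pi)$. So \eqref{eq:rate} holds with $K=1$. Finally, $U_r(t)=\{\pi-\eta(0)<\rho\}$, whose measure is the right-hand side of \eqref{eq:exact}.
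\end{proof}

For instance, bringing all but a fraction $10^{-6}$ of the initial conditions within $0.1$ rad of the target takes an optimal time of about $7.3/L$ on $\Sph^2$ and $14.5/L$ on $\SO$.

\begin{remark}
On $\Sph^2$, a response as in Theorem~\ref{th:lower}(iii) has degree one, so $N_2(t)\geq\int|\det D\Phi_t|\,d\mu\geq1$. The proportional field $X_p(y)=\zeta-(\zeta^\top y)y$ used in \cite{kooijman,leomanni} generates conformal diffeomorphisms, for which equality holds. It thus has the least possible mean-square sensitivity, at every time and for every gain.
\end{remark}

\subsection{Quadrotor Tracking}
The model of \cite{leomanni} is
\begin{equation}\label{eq:quad}
\ddot p=R^\top\zeta f-\zeta g,\qquad \dot R=-[\omega]_\times R,
\end{equation}
where $p$ is the position, $R\in\SO$ is the attitude, and the inputs are the specific thrust $f$ and the angular velocity $\omega$. For a smooth reference $p_r$, let $d=\ddot p_r+\zeta g$ and $\xi=(\xi_1,\xi_2)=(p-p_r,\dot p-\dot p_r)$.

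\begin{assumption}\label{as:ref}
There are constants with $0\leq f_{\min}<d_m\leq\|d(t)\|\leq d_M<f_{\max}$, and $\dot d$ is bounded. The reference attitude $R_r$ is smooth, has bounded derivative, and satisfies $R_r^\top\zeta=d/\|d\|$.
\end{assumption}

If no heading is prescribed, such an $R_r$ is obtained by parallel transport. Fix $\xi(0)$ and draw $R(0)$ uniformly from $\SO$. The probabilities that the position and the pose have not settled by time $t$ are
\[
P_{\rm pos}(t)=\Pr\Big[\sup_{\tau\geq t}\|\xi_1(\tau)\|>r\Big],\qquad
P_{\rm pose}(t)=\Pr\Big[\sup_{\tau\geq t}\big(\|\xi_1(\tau)\|+\dist(R(\tau),R_r(\tau))\big)>r\Big].
\]
A controller, with or without memory, is \emph{$L$-admissible} if, for each $\xi(0)$, the thrust stays in $[f_{\min},f_{\max}]$, $\omega$ is bounded uniformly in $t$ and $R(0)$, and the map $R(0)\mapsto R(t)$ has expansion rate $L$.

The last condition follows from a bound on the gains. Measure state variations by $\|\delta R\|+\|\delta\xi\|$. If a memoryless law has Lipschitz constant $\kappa$ for $\omega$ and $\kappa_f$ for $f$, then the variational equation of \eqref{eq:quad} gives the expansion rate $\kappa+\kappa_f+f_{\max}+1$.

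\begin{theorem}\label{th:quad}
Let Assumption~\ref{as:ref} hold and let $L>0$.
\begin{enumerate}
\item[(i)] For every $L$-admissible controller, every $\xi(0)$ and every sufficiently small $r$, there is $c>0$ such that $P_{\rm pos}(t)\geq ce^{-2Lt}$ and $P_{\rm pose}(t)\geq ce^{-Lt}$ for all $t$.
\item[(ii)] There is a smooth memoryless $L$-admissible feedback such that, for every $\xi(0)$ and $r>0$, there is $C$ with $P_{\rm pos}(t)\leq Ce^{-2Lt}$ and $P_{\rm pose}(t)\leq Ce^{-Lt}$ for all $t$. The reference is locally exponentially stable, and $\xi\to0$ from all initial states outside a submanifold of codimension two. For each $\xi(0)$, the error $\xi(t)$ is bounded uniformly over all times and all initial attitudes.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For the pose, apply \eqref{eq:speed} to the output $R_rR^\top\in\SO$. For the position, apply it to $R_rR^\top\zeta\in\Sph^2$ with radius $3\pi/4$, using Remark~\ref{rem:as}. With probability at least $ce^{-2Lt}$, the angle between $R(t)^\top\zeta$ and $e=d(t)/\|d(t)\|$ exceeds $3\pi/4$. Since $\omega$ and $\dot d$ are bounded, there is a fixed $\tau>0$ such that, in this event, $e^\top R^\top\zeta\leq0$ and $e^\top d\geq d_m/2$ on $[t,t+\tau]$. As $f\geq0$, we get $e^\top\ddot\xi_1\leq-d_m/2$ on this interval. A second difference with step $\tau/2$ shows that $\|\xi_1\|\geq d_m\tau^2/32$ somewhere in it. This proves (i) for small $r$.

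(ii) \emph{Control law.} The position loop is a nested saturation \cite{teel}. Let $s$ be smooth, odd and nondecreasing, with bounded derivative, $|s|\leq2$, and $s(v)=v$ for $|v|\leq1$. Let $s_a(v)=as(v/a)$ act componentwise, and set
\[
w(\xi)=-s_{5a}\big(\xi_2+s_a(\xi_1+\xi_2)\big),\qquad u=d+w(\xi),\qquad f=\|u\| .
\]
Fix $a>0$ with $18a<\min\{d_m-f_{\min},f_{\max}-d_M\}$. Since $\|w\|<18a$, the thrust limits hold, and $u^\top d$ is bounded below by a positive constant.

For $y\in\Sph^2\setminus\{-\zeta\}$, let $Q(y)$ be the smallest rotation that takes $\zeta$ to $y$. Define
\[
R_d=Q(R_ru/\|u\|)^\top R_r,\qquad E=R_dR^\top,\qquad y=E\zeta .
\]
Then $R_d^\top\zeta=u/\|u\|$, and $R_d=R_r$ when $\xi=0$. Along solutions, $\dot R_d=-[\omega_d]_\times R_d$, where $\omega_d$ is a smooth function of $(t,\xi,R)$ that is bounded when $\xi$ is. The matrix $Q(y)^\top E$ is a rotation about $\zeta$, and its angle $\vartheta$ is the heading error.

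Choose $\zeta'\in\Sph^2$ with $0<\|\zeta'-\zeta\|\leq\delta_0$, where $\delta_0$ is small and is specified below. Apply Lemma~\ref{lem:field} to a self-indexing Morse function $F$ on $\Sph^2$ whose only critical points are a minimum at $\zeta$ and a maximum at $\zeta'$. The unstable equilibrium is thus placed next to the target. Let $\mathcal D$ be a closed cap about $\zeta$ inside the open region where Lemma~\ref{lem:field}(b) holds. Let $\chi:\Sph^2\to[0,1]$ be smooth, supported in the interior of $\mathcal D$, and equal to $1$ near $\zeta$. Giving priority to the tilt, as in \cite{brescianini}, we set
\[
\omega=E^\top(\omega_d+\nu),\qquad \nu=L\big(y\times X(y)-\chi(y)\sin\vartheta\;y\big).
\]
The closed loop is
\begin{equation}\label{eq:cl}
\dot E=[\nu]_\times E,\qquad \dot y=LX(y),\qquad \dot\xi_1=\xi_2,\qquad
\dot\xi_2=w(\xi)+\Delta,\qquad \Delta=\|u\|R_d^\top(y-\zeta).
\end{equation}
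Near $\mathcal D$, the point $y$ moves along a geodesic through $\zeta$, so $\frac{d}{dt}Q(y)=[y\times\dot y]_\times Q(y)$. Consequently $\dot\vartheta=-L\chi(y)\sin\vartheta$ there.

\emph{Attitude.} The matrix $E(0)$ is uniformly distributed. Let $T$ be the first time at which $y\in\mathcal D$. It depends only on $y(0)$, and it is finite unless $y(0)=\zeta'$. By Lemma~\ref{lem:field},
\begin{equation}\label{eq:T}
\Pr[T>t]\leq Ce^{-2Lt},\qquad \|y(t)-\zeta\|\leq Ce^{-\alpha(t-T)_+}.
\end{equation}
Given $y(0)$, the matrix $E(0)$ is uniform on a circle, which is moved rigidly until time $T$. Thus $\vartheta(T)$ is uniform. After a further bounded time, $\chi(y)$ stays equal to $1$ and $\tan(\vartheta/2)$ decays at rate $L$. The conditional probability that $|\vartheta|$ exceeds a given tolerance after time $t\geq T$ is therefore at most $Ce^{-L(t-T)}$. By \eqref{eq:T}, $e^{LT}$ has finite mean. So $E$ fails to settle by time $t$, to any given tolerance, with probability at most $Ce^{-Lt}$.

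\emph{Position.} Suppose that $\|\Delta\|\leq a/2$, and consider one component. While $|\xi_2|\geq3a$, $|\xi_2|$ decreases at rate at least $a/2$. Once $|\xi_2|\leq3a$, the outer saturation is inactive and $z=\xi_1+\xi_2$ obeys $\dot z=-s_a(z)+\Delta$. Then $|z|$ decreases at rate at least $a/2$ while $|z|\geq a$. Hence, from any bounded set, $\xi$ enters in bounded time the set
\[
\mathcal L=\{\|\xi_2\|_\infty\leq3a,\ \|\xi_1+\xi_2\|_\infty\leq a\},
\]
and stays there as long as $\|\Delta\|\leq a/2$. On $\mathcal L$ we have $w=-\xi_1-2\xi_2$.

Require $2\delta_0f_{\max}\leq a/2$. For small $\eta>0$, the sets $\{F\leq\eta\}$ and $\{F\geq2-\eta\}$ lie within $2\delta_0$ of $\zeta$. Since $F(y)$ decreases, $y$ is outside these sets during at most one time interval, whose length is uniformly bounded. Outside this interval $\|\Delta\|\leq a/2$, and $\dot\xi_2$ is bounded at all times. It follows that $\xi$ is bounded uniformly in $t$ and $R(0)$. It also follows that $\xi\in\mathcal L$ and $\|y-\zeta\|\leq2\delta_0$, except during at most two intervals of uniformly bounded length.

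On $\mathcal L$, $\xi$ obeys a stable linear system driven by $\Delta$. So \eqref{eq:T} gives $\|\xi(t)\|\leq Ce^{-\alpha(t-T)_+}$. This proves the bound on $P_{\rm pos}$, and convergence whenever $y(0)\neq\zeta'$. The bound on $P_{\rm pose}$ follows from $\dist(R,R_r)\leq\dist(E,I)+C\|\xi\|$. Near $(\xi,E)=(0,I)$, system \eqref{eq:cl} is a cascade of exponentially stable systems, which gives local exponential stability.

\emph{Expansion rate.} Consider a unit variation of $R(0)$. We have $\|\delta y(t)\|\leq e^{Lt}$. For $t\leq T$, the heading term vanishes near the trajectory, so $\frac{d}{dt}\|\delta E\|\leq\|\delta\nu\|\leq C\|\delta y\|$ and $\|\delta E\|\leq Ce^{Lt}$. For $t\geq T$, we have $\|\delta y(t)\|\leq Ce^{LT-\alpha(t-T)}$ and $\frac{d}{dt}|\delta\vartheta|\leq L|\delta\vartheta|+C\|\delta y\|$. Thus $\|\delta E\|\leq Ce^{Lt}$ for all $t$.

Next, $\delta\xi(0)=0$ and $\delta\dot\xi=J(t)\delta\xi+O(\|\delta y\|)$ with $J$ bounded. Outside the two exceptional intervals, $J$ is within $C_1\delta_0$ of a fixed Hurwitz matrix, where $C_1$ does not depend on $\delta_0$. We take $\delta_0$ so small that a quadratic Lyapunov function of that matrix remains valid. The transition matrix of $J$ is then uniformly bounded, and $\|\delta\xi\|\leq Ce^{Lt}$. Since $R=E^\top R_d$, the controller is $L$-admissible.
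\end{proof}

\begin{remark}
With the unstable equilibrium at the usual antipodal position, the same design is not optimal. Consider hovering, with $d=g\zeta$ and $\xi(0)=0$, and replace $X$ by $X_p$. With probability at least $ce^{-2L\tau}$, the thrust has no upward component on $[0,\tau]$, and the vehicle acquires a downward speed of at least $g\tau$. It cannot stop descending before time $\tau f_{\max}/(f_{\max}-g)$. Hence $P_{\rm pos}(t)\geq c\exp(-2L(1-g/f_{\max})t)$ for large $t$. The price of moving the equilibrium is that some initial attitudes near $\zeta'$ lead to a full flip.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For the stabilization of a point on a closed connected manifold, the degree $k$ of the first nontrivial homotopy group determines the best decay of the unconverged fraction, the best repeatability and the critical sensitivity moment. The lower bounds hold for every plant, and they are attained for fully actuated ones. For the quadrotor model \eqref{eq:quad}, regulating the position alone allows exactly twice the exponent that the full pose allows. This gives a precise sense in which the advantage of $\Sph^2$ is intrinsic. Outside Theorem~\ref{th:exact}, the designs optimize the tail only, and their constants can be large. Static attainability on general simply connected four-manifolds, and attainability for quadrotors with torque limits, are not settled here.

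\appendix
\section{Proof of Lemma~\ref{lem:field}}\label{app}
\emph{Construction.} Let $b=1/(4n)$. At a critical point of index $i$, take normal coordinates $z=(z_+,z_-)\in\mathbb R^i\times\mathbb R^{n-i}$ that diagonalize the Hessian of $F$, with negative eigenvalues on $z_+$. The linear field $Az=(z_+,-bz_-)$ strictly decreases $F$ on a small punctured ball. Patching these fields with $-\operatorname{grad}F$ gives a smooth field $X_0$ that satisfies (a) and equals $Az$ on disjoint closed coordinate balls. We take the balls so small that $|F-i|<\frac12$ on each of them.

Let $\varrho$ be a smooth function that equals $\|z\|^2$ on the balls and is positive elsewhere. For $a>0$, set
\[
X=\varphi X_0,\qquad \varphi=\frac1{1+a\varrho}.
\]
Properties (a) and (b) are clear. On a ball, the Jacobian matrix of $X$ is
\[
\varphi A\Big(I-\frac{2a\,zz^\top}{1+a\|z\|^2}\Big).
\]
Its Euclidean norm is at most $\varphi$, since $\|A\|\leq1$ and the last factor is symmetric with eigenvalues in $[-1,1]$. In normal coordinates, the metric is $I+O(\|z\|^2)$ and the Christoffel symbols are $O(\|z\|)$. Therefore $\|\nabla X\|\leq(1+C_0\|z\|^2)\varphi$, with $C_0$ independent of $a$. This is at most $1$ if $a\geq C_0$. Outside the balls, $\varphi$ and its gradient are $O(1/a)$. We fix $a$ so large that $\|\nabla X\|\leq1$ everywhere.

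To prove (c), fix $j$. We estimate separately the passage above the level $j+\frac12$ and the passage through the level $j$.

\emph{Above the level.} Let $V(s)=\{x:F(\phi_s(x))>j+\frac12\}$. At a critical point of index $i\geq j+1$, we have $\operatorname{div}X=i-b(n-i)\geq j+\frac34$. So $\operatorname{div}X\geq j+\frac12$ on an open neighborhood of the critical points in $\{F\geq j+\frac12\}$. On the rest of that set $dF(X)\leq-c$, so a trajectory spends a uniformly bounded total time there. By Liouville's formula, the Jacobian of $\phi_s$ on $V(s)$ is at least $ce^{(j+1/2)s}$. For every measurable set $\Omega$, it follows that
\begin{equation}\label{eq:above}
\mu\big(V(s)\cap\phi_s^{-1}(\Omega)\big)\leq Ce^{-(j+1/2)s}\mu(\Omega).
\end{equation}

\emph{Through the level.} Let $\Omega(t)$ be the set of points whose trajectory satisfies $|F-j|\leq\frac12$ throughout $[0,t]$. We show that
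\begin{equation}\label{eq:slab}
\mu(\Omega(t))\leq Ce^{-jt}.
\end{equation}
Call the concentric balls of half the radius the inner balls. Choose $\eta\in(0,\frac12)$ such that $F$ drops by more than $2\eta$ along every trajectory arc of duration $1$ that avoids the inner balls, and along every arc from an inner ball to the boundary of its coordinate ball.

The two bands $\{\eta\leq|F-j|\leq\frac12\}$ contain no critical points, so a trajectory stays in each for less than some fixed time $T_1$. Let $t\geq2T_1+1$. A trajectory from $\Omega(t)$ then satisfies $|F-j|\leq\eta$ on $[T_1,t-T_1]$. By the choice of $\eta$, it meets an inner ball during $[T_1,T_1+1]$, and it stays in the corresponding coordinate ball until $t-T_1$. The center of this ball has index $j$.

In the ball, $\dot z_+=\varphi z_+$ and $\dot z_-=-b\varphi z_-$. Hence $\int\varphi\|z\|^2dt\leq C$ over the stay. Since $1-\varphi=a\varphi\|z\|^2$, we get $\int\varphi\,dt\geq t-C$ over $[T_1+1,t-T_1]$. Therefore $\|z_+(T_1+1)\|\leq Ce^{-t}$. The points of the finitely many balls of index $j$ that satisfy this inequality have measure at most $Ce^{-jt}$, and $\phi_{T_1+1}$ is a fixed diffeomorphism. This proves \eqref{eq:slab}, smaller values of $t$ being absorbed in the constant.

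\emph{Summation.} By monotonicity, it is enough to prove (c) for integer $t$. Suppose that $F(\phi_t(x))>j-\frac12$. Either $x\in V(t)$, or there is a first integer $i\in[0,t]$ with $F(\phi_i(x))\leq j+\frac12$. In the second case, $\phi_i(x)\in\Omega(t-i)$, and $x\in V(i-1)$ if $i\geq1$. By \eqref{eq:above}, \eqref{eq:slab} and the bounded distortion of $\phi_1$, the measure of all such $x$ is at most
\[
Ce^{-(j+1/2)t}+C\sum_{i=0}^{t}e^{-(j+1/2)i}e^{-j(t-i)}\leq Ce^{-jt}.
\]
This proves (c). \qed

\end{document}
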